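\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\bar\tau}

\begin{document}

\title{The critical buffer size for synchronisation in high-capacity\\ TCP fluid networks with Drop-Tail queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
TCP flows that back off together leave capacity unused, and in fluid models this is usually attributed to the loss of local stability. We show that, at high capacity, oscillations comparable to the capacity set in at a different and larger buffer size. We study the non-linear delayed fluid model of Compound, Reno and Illinois with M/M/1/$B$ Drop-Tail losses. The topology and round-trip times are fixed but arbitrary, the capacity per flow tends to infinity, and buffers grow faster than its logarithm. Each link has an explicit coupling strength, whose critical value is $1$. If all coupling strengths are below $1$, every solution ends up within a vanishing relative distance of the utility-maximising allocation, even if the equilibrium is unstable. If a non-redundant bottleneck has coupling strength above $1$ at that allocation, arbitrarily small perturbations cause a collective back-off of order one. For Reno and Illinois on generic networks with all links above $1$, almost every initial allocation yields a limiting sawtooth that never dies out. When a common core router is the only link that can be saturated, we construct the synchronised cycle. Its onset is continuous for Reno and Illinois. For Compound the utilisation jumps from $1$ to $1/5$, with hysteresis if the round-trip times differ. For one set of Reno flows with bandwidth-delay product $W$ per flow, the critical buffer is asymptotically $W\log W$ packets, whereas local stability is lost at $\pi W/2$.
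\end{abstract}

\section{Introduction}
A Drop-Tail router discards packets only when its buffer is full, and sources that use the Transmission Control Protocol (TCP) learn of this one round-trip time later. Many of them may then reduce their windows at once. Whether they do so is central to buffer sizing, since the case for reducing buffers rests on the flows being desynchronised~\cite{AKM}.

Fluid models turn this into a question about delay differential equations~\cite{MGT,RW,RTW}. Suppose that windows grow by $\alpha w^k$ packets per round trip, and let $W$ be the bandwidth-delay product per flow. A single link with a small buffer of $B$ packets loses local stability, for large $W$, near $\alpha BW^{k-1}=\pi/2$. A Hopf bifurcation then creates limit cycles~\cite{GJR1,GJR2}. Sufficient conditions for local stability are known on arbitrary networks~\cite{Vin,PR}, as are conditions for global stability of related models~\cite{YDS}. Much less is known once the equilibrium is unstable. Raina and Wischik~\cite{RW} estimate the size of the oscillations by a perturbation method, for identical flows on one link. Shakkottai, Srikant and Meyn~\cite{SSM} bound the total rate at a single link with heterogeneous delays, and point out that an unstable system can still perform well.

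Han, Hollot, Towsley and Chait~\cite{HHTC} proposed treating sets of TCP flows as coupled oscillators. Malangadan, Raina and Ghosh~\cite{MRG} developed this view for Compound, Reno and Illinois, with two edge routers feeding a core router. They argue that synchronisation appears when a coupling strength crosses a critical value, that larger buffers make it more prominent, and that it can cost link utilisation. Their conditions concern a phase model, obtained by linearising under the assumptions of weak coupling, nearly equal delays and fixed amplitudes. The question for the non-linear model remains: \emph{at what buffer size do the flows synchronise strongly enough to affect their throughput?}

We answer this question in the limit of large capacity, for buffers that grow faster than the logarithm of the capacity. Losses follow the M/M/1/$B$ formula, of which the small and intermediate buffer models of~\cite{MRG} are two approximations. By synchronisation we mean a collective back-off whose size is comparable to the capacity. The coupling strength of a link turns out to be
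\[
K=\frac{B}{\log B}\times\bigl(\text{relative growth of its load during its shortest round-trip time}\bigr),
\]
evaluated at full load. For Compound it depends on how that load is shared. We prove the following.

\begin{enumerate}
\item On any network, if $K<1$ at every link for every way of filling it, then every solution ends up close to the utility-maximising allocation (Theorem~\ref{th:global}).
\item On any network with generic capacities, that allocation is stable on the scale of the capacity if $K<1$ there at all its bottlenecks, and unstable if $K>1$ at one of them (Theorem~\ref{th:local}).
\item For Reno and Illinois on any network with generic capacities, if $K>1$ at every link that can be filled, then almost every initial allocation leads to a limiting sawtooth with recurrent back-offs of order one (Theorem~\ref{th:saw}).
\item If a common core router is the only link that can be filled, the condition in the first result is sharp for all three protocols, and the synchronised cycle is explicit (Theorem~\ref{th:core} and Corollary~\ref{cor}).
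\end{enumerate}

For one set of flows on one link, the critical buffer size is
\begin{equation}\label{eq:Bcrit}
B_{\rm crit}\sim\frac{1-k}{\alpha}\,W^{1-k}\log W .
\end{equation}
This exceeds the Hopf threshold by an unbounded factor.

The proofs draw on several earlier ideas. Bounding a maximum by looking one delay into the past goes back to Wright~\cite{Wright}, and the alternation of slow growth with short bursts is familiar from the delayed logistic equation~\cite{Fowler}. The utility framework is that of Kelly, Maulloo and Tan~\cite{KMT}, and our Lyapunov function is a Bregman divergence, as in~\cite{ABB}. The limiting sawtooth is a non-linear relative of the hybrid models in~\cite{BH,SWL}. Those models take collective back-offs as given. Here their occurrence and size are derived from the delay equation.

Section~\ref{sec:tcp} recalls the protocols and Section~\ref{sec:model} sets out the model. Section~\ref{sec:coupled} defines the coupling strength and proves the estimates that we need. The theorems are in Section~\ref{sec:sync}, and Section~\ref{sec:end} summarises the contributions.

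\section{Transport protocols}\label{sec:tcp}
In congestion avoidance, a window $w$ increases by $i(w)$ for each acknowledgement and decreases by $d(w)$ for each loss. When queuing delay is negligible, Compound~\cite{Tan}, Reno and Illinois~\cite{Liu} all have the form
\[
i(w)=\alpha w^{k-1},\qquad d(w)=\beta w,\qquad 0\le k<1 .
\]
Table~\ref{tab:par} lists the default values, as used in~\cite{MRG}. We allow each set of flows its own $\alpha,\beta>0$, with a common exponent $k$. Thus Reno and Illinois may share a network.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
TCP & $k$ & $\alpha$ & $\beta$\\
\hline\hline
\emph{Compound} & $3/4$ & $1/8$ & $1/2$\\
\emph{Reno} & $0$ & $1$ & $1/2$\\
\emph{Illinois} & $0$ & $10$ & $1/8$\\
\hline
\end{tabular}
\caption{Default protocol parameters.}\label{tab:par}
\end{table}

\section{Fluid models}\label{sec:model}
\subsection{Generalised TCP on a network}
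There are finitely many links $l$ and sets of flows $m=1,\dots,M$. Set $m$ has relative size $n_m>0$, round-trip time $\tau_m>0$ and average window $w_m$. We write $m\in l$ if it uses link $l$. Every set uses a link, and every link is used. Link $l$ has capacity $cC_l$ and a buffer of $B_l$ packets. The scale $c$ will be large, and the buffers are the only other parameters that depend on it.

Put $x_m=w_m/(c\tau_m)$. Let $A_{lm}=n_m/C_l$ if $m\in l$, and $A_{lm}=0$ otherwise. The \emph{load} of link $l$ is $\rho_l(x)=\sum_mA_{lm}x_m$, and we write $\rho_l(t)$ for $\rho_l(x(t))$. The loss probabilities at link $l$ and along route $m$ are
\[
p_l(t)=P_{B_l}(\rho_l(t)),\qquad P_B(\rho)=\frac{\rho^B}{1+\rho+\dots+\rho^B},\qquad q_m(t)=\min\Bigl\{1,\sum_{l\ni m}p_l(t)\Bigr\}.
\]
The windows obey
\[
\dot w_m(t)=\frac{w_m(t-\tau_m)}{\tau_m}\Bigl(\alpha_mw_m(t)^{k-1}\bigl(1-q_m(t-\tau_m)\bigr)-\beta_mw_m(t)\,q_m(t-\tau_m)\Bigr).
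\]
For two edge routers and a core, this is the coupled window equation of~\cite{MRG}, with the clock of set $m$ shifted by $\tau_m$. With $\eps=c^{k-1}$ and $a_m=\alpha_m\tau_m^{k-2}$, it becomes
\begin{equation}\label{eq:x}
\dot x_m(t)=x_m(t-\tau_m)\Bigl(\eps a_mx_m(t)^{k-1}\bigl(1-q_m(t-\tau_m)\bigr)-c\beta_mx_m(t)\,q_m(t-\tau_m)\Bigr).
\end{equation}
Let $\tb=\max_m\tau_m$. Initial data are positive and continuous on $[-\tb,0]$. Given the delayed terms, \eqref{eq:x} is linear in $x_m^{2-k}$. Hence solutions exist for all $t\ge0$, stay positive and depend continuously on their data. We call initial data \emph{feasible} if all windows are at least one packet and all loads are at most $1$.

Rates grow on the time scale $1/\eps$. The quantity $cp_l$ has the order of the number of losses per flow per round trip, and so measures how many flows back off together. Losses balance growth when $cp_l$ is of order $\eps$. A collective back-off requires $cp_l$ to be at least of order $1$.

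Let $X=\{x\ge0:\rho_l(x)\le1\text{ for all }l\}$. Link $l$ is \emph{saturated} on the face $F_l=\{x\in X:\rho_l(x)=1\}$, which may be empty. The strictly concave utility
\[
U(x)=-\sum_m\frac{n_ma_m}{(1-k)\beta_m}\,x_m^{k-1}
\]
has a unique maximiser $x^*$ on $X$, and $x^*$ has positive coordinates.

The network is \emph{non-degenerate} if each non-empty $F_l$ contains a point at which no other link is saturated. This can fail for $l$ only if the maximum of $\rho_l$ under the other constraints is exactly $1$. So it holds for almost all capacities.

\subsection{Drop-Tail buffers}
The small buffer model replaces $P_B(\rho)$ by $\rho^B$, and the intermediate buffer model replaces it by $(1-1/\rho)^+$. We keep $P_B$ itself, because the transition lies between the two regimes. Throughout the paper we assume that, as $c\to\infty$,
\begin{equation}\label{eq:B}
\frac{B_l}{\log c}\to\infty,\qquad \frac{\eps B_l}{\log B_l}\to b_l\in[0,\infty].
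\end{equation}
Since $B/\log B$ is eventually increasing, comparison with constant multiples of $\eps^{-1}\log(1/\eps)$ gives
\begin{equation}\label{eq:B2}
\eps B_l/\log(1/\eps)\to b_l .
\end{equation}

\begin{lemma}\label{lem:P}
Write $B=B_l$, $b=b_l$ and $P=P_B$.

(a) $P$ is increasing, $\rho^{-B}P(\rho)$ is decreasing and at most $1$, and
\[
(1-1/\rho)^+\le P(\rho)\le(1-1/\rho)^++1/(B+1).
\]
In particular, $cP(\rho)=o(\eps)$ for each fixed $\rho<1$.

(b) Let $b>0$, $z_0=-1/((1-k)b)$ and $z_1=z_0+1/b$, where $1/\infty=0$. Fix $z$. Then $cP(1+\eps z)/\eps$ tends to $0$ if $z<z_0$, and to $\infty$ if $z>z_0$. If $k=0$, then $z_1=0$ and $cP(1+\eps z)\to z^+$. If $k>0$, then $cP(1+\eps z)\to\infty$ for $z>z_1$.
\end{lemma}

\begin{proof}
We have $1/P=\sum_{j=0}^B\rho^{-j}$ and $\rho^B/P=\sum_{j=0}^B\rho^j$. For $\rho\ge1$, also $P-(1-1/\rho)=\rho^{-B-1}P\le1/(B+1)$. These facts and \eqref{eq:B} give (a).

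For $z<0$, use $P=(1-\rho)\rho^B/(1-\rho^{B+1})$, \eqref{eq:B2} and $c\eps=\eps^{-k/(1-k)}$. They give
\[
cP(1+\eps z)=\eps^{\,b(z_1-z)+o(1)}
\]
if $b<\infty$, and decay faster than any power of $\eps$ if $b=\infty$. For $z\ge0$, part (a) places $cP(1+\eps z)$ between $c^kz/(1+\eps z)$ and $c^kz+c/(B+1)$, and $c/B\to0$ when $k=0$. Together with monotonicity, this proves (b).
\end{proof}

\section{Coupled dynamics}\label{sec:coupled}
Define
\[
\theta_l=\min_{m\in l}\tau_m,\qquad g_l(x)=\sum_mA_{lm}a_mx_m^k .
\]
Without losses, the load of link $l$ grows at a rate close to $\eps g_l(x)$. The \emph{coupling strength} of link $l$ at $x\in F_l$ is
\begin{equation}\label{eq:K}
K_l(x)=b_l\,\theta_l\,g_l(x).
\end{equation}
Put $\kappa_l=\max_{F_l}K_l$, with $\kappa_l=0$ if $F_l$ is empty, and $\kappa=\max_l\kappa_l$. When $k=0$, both $g_l$ and $K_l$ are constants.

Lemma~\ref{lem:P} suggests why $1$ is critical. Losses begin to outweigh growth at load $1+\eps z_0$, and cause a collective back-off beyond $1+\eps z_1$. The gap is $\eps/b_l$, and the load gains $\eps\theta_lg_l$ before any source reacts. The main obstacle to a global proof is that the set with the shortest delay might be starved by other links, and so be too small to stop the overshoot. Lemma~\ref{lem:starve} rules this out.

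All limits below are taken along a sequence $c\to\infty$, with one solution for each $c$. We suppress the dependence of solutions and times on $c$. The symbols $O$ and $o$ are uniform on the time interval under discussion. Fix $H$ such that $A_{lm}H\ge4$ whenever $m\in l$, and let $\nu=\min_l(\sum_mA_{lm})^{-1}$. A link with load $\rho$ then carries a set with rate at least $\nu\rho$.

\subsection{A priori bounds}
Dropping the loss terms in \eqref{eq:x} gives
\begin{equation}\label{eq:G}
\frac{d}{dt}x_m^{2-k}\le2\eps a_mx_m(t-\tau_m).
\end{equation}
So, if $x_m\le2H$ on $[s-\tb,t]$ and $0\le s\le t\le s+1/\eps$, then
\begin{equation}\label{eq:M}
x_m(t)\le x_m(s)+O\bigl(\sqrt{\eps(t-s)}\bigr).
\end{equation}
Rates can fall quickly, but can only rise slowly.

\begin{lemma}\label{lem:reg}
Let $h=\eps^{1/3}$. There is a constant $\mu>0$ such that, for large $c$, every solution eventually satisfies
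\begin{equation}\label{eq:R}
x_m(t)\ge\mu/c,\qquad \rho_l(t)\le1+h\qquad\text{for all }m,l.
\end{equation}
For feasible initial data, \eqref{eq:R} holds for all $t\ge-\tb$.
\end{lemma}

\begin{proof}
Suppose that $t\ge\tb$, $x_m(t)=y\ge H$, and $x_m\le2y$ on $[t-2\tb,t]$. For large $c$, \eqref{eq:G} gives $x_m(t-\tau_m)\ge y/2$. Hence $q_m(t-\tau_m)\ge1/2$, and $\dot x_m(t)\le-1$. So $x_m$ cannot reach a new maximum above $H$ after time $\tb$, and is bounded. If $Y=\limsup x_m$ exceeded $H$, then eventually $\dot x_m\le-1$ whenever $x_m\ge\max\{H,3Y/4\}$, which contradicts the definition of $Y$. Thus eventually all rates are at most $2H$.

Now suppose that $t\ge2\tb$, $\rho_l(t)\ge1+h$, and all rates are at most $2H$ on $[t-3\tb,t]$. By \eqref{eq:M}, on $[t-2\tb,t]$ we have $\rho_l\ge1+h/2$, hence $p_l\ge h/3$, and some $m\in l$ has $x_m\ge\nu/2$. Then
\[
\dot x_m\le O(\eps)-ch\beta_m\nu^2/12\qquad\text{on }[t-\tb,t].
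\]
This is impossible, since $ch\to\infty$. The load bound therefore holds eventually. For feasible data, apply the same argument at the first time that any load equals $1+h$. Before that time all rates are below $H$, and by \eqref{eq:M} it is later than $2\tb$.

Under the load bound, $q_m\le1/2$ by Lemma~\ref{lem:P}(a). Choose $\mu\le1/\tb$ with $\beta_m\mu^{2-k}\le a_m/2$ for all $m$. When $x_m\le\mu/c$, the bracket in \eqref{eq:x} is at least $a_m\mu^{k-1}/4$. So $x_m$ cannot cross $\mu/c$ downwards. Nor can it stay below $\mu/c$ for ever, since it would then be increasing with a derivative bounded away from zero.
\end{proof}

Call a solution \emph{regular} if \eqref{eq:R} holds on $[-\tb,\infty)$. Every solution is regular after a shift of time. \emph{In the rest of this section all solutions are regular.} They have $x_m\le H$ and $q_m=o(1)$.

If $\rho_l(t)\to1$, the load bound and \eqref{eq:M} show that no set using $l$ can have fallen appreciably just before $t$. That is,
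\begin{equation}\label{eq:S}
\rho_l(t)\to1,\quad 0\le s\le t,\quad\eps(t-s)\to0\quad\Longrightarrow\quad x_m(s)-x_m(t)\to0\ \text{ for all }m\in l.
\end{equation}

\begin{lemma}\label{lem:grow}
Let $u_m=x_m^{1-k}/(1-k)$. If $0\le s\le t$, $\eps(t-s)=O(1)$ and $Y=\max_{[s-\tb,t]}x_m$, then
\[
u_m(t)-u_m(s)\ge a_m\eps(t-s)-\beta_mY^{2-k}\int_{s-\tau_m}^{t-\tau_m}cq_m-o(1).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:x},
\begin{equation}\label{eq:u}
\dot u_m(t)=\eps a_m(1-o(1))\frac{x_m(t-\tau_m)}{x_m(t)}-\beta_mx_m(t-\tau_m)x_m(t)^{1-k}\,cq_m(t-\tau_m).
\end{equation}
The ratio is at least $1+\log x_m(t-\tau_m)-\log x_m(t)$. On integration the logarithms cancel except on two intervals of length $\tau_m$. By \eqref{eq:R} these contribute $O(\log c)$, and $\eps\log c\to0$.
\end{proof}

\subsection{The overshoot at a link}
\begin{lemma}\label{lem:starve}
Let $\eps t\to\infty$. Then $\liminf x_m(t)>0$ in each of the following cases:

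(a) $\rho_l(t)\to1$ for a link $l$ used by $m$;

(b) $cp_j\le1$ on $[t-1/\eps,t]$ for every link $j$.
\end{lemma}

\begin{proof}
By \eqref{eq:M}, there is $\sigma_0\in(0,1]$ such that no rate rises by more than $\nu/4$ within $I=[t-\sigma_0/\eps,t]$. For each link $j$, let $t_j$ be the last time in $I$ at which $\rho_j\ge1/2$, or $\min I$ if there is none. We claim that
\begin{equation}\label{eq:budget}
\int_{I\setminus[t_j-\tb,\,t_j]}cp_j=O(1).
\end{equation}
After $t_j$ we have $cp_j=o(\eps)$. If $t_j>\min I+\tb$, some set $m'\in j$ has $x_{m'}(t_j)\ge\nu/2$, so $x_{m'}\ge\nu/4$ on $[\min I,t_j]$. Integrating \eqref{eq:x} for $m'$ over $[\min I+\tau_{m'},t_j]$ gives
\[
\beta_{m'}(\nu/4)^2\int_{\min I}^{t_j-\tau_{m'}}cp_j\le H+O(1).
\]
This proves \eqref{eq:budget}.

Suppose that $x_m(t)\to0$ along a subsequence. We find a constant $\sigma>0$ and times $t'\le t$ such that, with $I'=[t-\sigma/\eps,t']$,
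\begin{equation}\label{eq:clean}
\eps(t-t')\to0,\qquad x_m(t')\to0,\qquad\int_{I'}cq_m=O(1).
\end{equation}
In case (b), the intervals omitted in \eqref{eq:budget} also contribute $O(1)$, so we take $t'=t$ and $\sigma=\sigma_0$. In case (a), pass to a subsequence on which every $\eps(t-t_j)$ converges. Choose $\sigma\in(0,\sigma_0)$ below all the positive limits. Let $t'$ be the minimum of $t_j-\tb$ over the links whose limit is zero; these include $l$. Then $I'$ avoids the interiors of all the omitted intervals, and $x_m(t')\to0$ by \eqref{eq:S}. So \eqref{eq:clean} holds in both cases.

We have $\frac{d}{dt}\log x_m\ge-\beta_mHcq_m(t-\tau_m)$. Hence \eqref{eq:clean} implies that $x_m\to0$ uniformly on $[\min I'+\tb,t']$. Lemma~\ref{lem:grow} on $[\min I'+2\tb,t']$ now gives $0\ge a_m\sigma$, a contradiction.
\end{proof}

The next bound makes no assumption on the coupling strengths of the other links.

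\begin{lemma}\label{lem:over}
If $\kappa_l<\infty$, $\eta>0$ and $\eps t\to\infty$, then $cp_l(t)\le\eps^{1-\kappa_l-\eta}$ for large $c$.
\end{lemma}

\begin{proof}
Suppose that this fails along a subsequence. Then $\rho_l(t)\to1$, by Lemma~\ref{lem:P}(a) and \eqref{eq:R}. The load bound prevents $\dot\rho_l<-\eps$ from holding throughout $[t-1/\eps,t]$. Let $t'$ be the last time in this interval with $\dot\rho_l(t')\ge-\eps$. Then $\rho_l(t')\ge\rho_l(t)$, and we may assume that $x(t')\to\xi\in F_l$.

For $m\in l$, Lemma~\ref{lem:starve}(a) gives $\xi_m>0$, and \eqref{eq:S} gives $x_m\to\xi_m$ uniformly on $[t'-2\tb,t']$. Fix $\bar g>g_l(\xi)$ with $b_l\theta_l\bar g<\kappa_l+\eta$. Sum \eqref{eq:x} with weights $A_{lm}$, and keep only the loss term of a set with $\tau_m=\theta_l$. For some constant $\gamma>0$ and large $c$,
\begin{equation}\label{eq:O1}
\frac{d}{ds}\log\rho_l(s)\le\eps\bar g-\gamma\,cp_l(s-\theta_l)
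\end{equation}
on $[t'-\theta_l,t']$. At $s=t'$ this shows that $cp_l(t'-\theta_l)=O(\eps)$. It also shows that $\log\rho_l$ gains at most $\eps\theta_l\bar g$ over the interval. By Lemma~\ref{lem:P}(a) and \eqref{eq:B2},
\begin{equation}\label{eq:O2}
cp_l(t')\le O(\eps)\exp(B_l\eps\theta_l\bar g)\le\eps^{1-b_l\theta_l\bar g-o(1)}.
\end{equation}
Since $p_l(t)\le p_l(t')$, this is a contradiction.
\end{proof}

\subsection{Small bursts of loss}
We now show that if bursts are small, their timing does not matter. For positive $\zeta$, let
\[
V_\zeta(x)=\sum_m\frac{n_m}{\beta_m}\Bigl(\log\frac{x_m}{\zeta_m}+\frac{\zeta_m}{x_m}-1\Bigr),\qquad V=V_{x^*}.
\]
The function $V$ is positive except at $x^*$, and its sublevel sets are compact in $(0,\infty)^M$.

\begin{lemma}\label{lem:V}
Let $0\le t_1\le t_2$. Suppose that $x$ stays in a fixed compact set $D\subset(0,\infty)^M$ on $[t_1,t_2]$, and that every $cp_l\to0$ uniformly on $[t_1-\tb,t_2]$. Then
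\[
\limsup V(x(t_2))\le\limsup V(x(t_1)).
\]
If also $\eps(t_2-t_1)\to\infty$, then $x(t_2)\to x^*$.
\end{lemma}

\begin{proof}
Fix $v>0$. By compactness and \eqref{eq:R}, there is $\gamma>0$ such that, for large $c$ and $t\in[t_1,t_2]$,
\[
V(x(t))\ge v\quad\Longrightarrow\quad U(x(t))\le U(x^*)-3\gamma .
\]
Take $\zeta=(1-\delta)x^*$, with $\delta>0$ so small that $U(\zeta)\ge U(x^*)-\gamma$ and $|V_\zeta-V|\le v/2$ on $D$.

Put $y_m(t)=x_m(t+\tau_m)$ and $\mathcal V(t)=V_\zeta(y(t))$. By \eqref{eq:M} and the assumption on the losses, $y=x+o(1)$ on $[t_1,t_2]$. So $|\mathcal V-V(x)|\le v$ for large $c$. With everything evaluated at time $t$,
\begin{align*}
\dot{\mathcal V}&=\sum_mn_m(y_m-\zeta_m)\frac{x_m}{y_m}\Bigl(\eps\frac{a_m}{\beta_m}y_m^{k-2}(1-q_m)-cq_m\Bigr)\\
&=\eps\bigl(\nabla U(x)\cdot(x-\zeta)+o(1)\bigr)-\sum_lcp_l\,C_l\bigl(\rho_l(x)-\rho_l(\zeta)+o(1)\bigr).
\end{align*}
Here $\rho_l(\zeta)\le1-\delta$. A link with $\rho_l(x)\ge1-\delta/2$ therefore makes a negative contribution, and any other link has $cp_l=o(\eps)$. By concavity,
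\[
\dot{\mathcal V}\le\eps\bigl(U(x)-U(\zeta)+o(1)\bigr).
\]
This is at most $-\gamma\eps$ whenever $\mathcal V\ge2v$. Hence
$\mathcal V(t_2)\le\max\{2v,\ \mathcal V(t_1)-\gamma\eps(t_2-t_1)\}$.
Since $v$ is arbitrary, both claims follow.
\end{proof}

\subsection{Large bursts of loss}
Growth without losses is described by the \emph{ramp}
\[
R_\sigma(\xi)_m=\bigl(\xi_m^{1-k}+(1-k)a_m\sigma\bigr)^{1/(1-k)}.
\]
For a link with $b_l>0$, put $\rho_l^\circ=1+\eps(z_0-1)$, with $z_0$ from Lemma~\ref{lem:P}. Then $cp_l=o(\eps)$ whenever $\rho_l\le\rho_l^\circ$.

\begin{lemma}\label{lem:ramp}
Suppose that $x(0)\to\xi\ge0$, and that on $[-\tb,0]$ all loads stay below a constant less than $1$. Suppose that the ramp from $\xi$ first saturates a link at $\xi'=R_{\sigma_1}(\xi)$, that only link $l$ is saturated there, and that $b_l>0$. Let $t^+$ be the first positive time at which $\rho_l=\rho_l^\circ$. Then $\eps t^+\to\sigma_1$, and $x(t)-R_{\eps t}(\xi)\to0$ uniformly on $[0,t^+]$. Moreover, $\dot x_m/\eps\to a_m(\xi'_m)^k$ uniformly on $[t^+-\tb,t^+]$.
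\end{lemma}

\begin{proof}
Choose $\eta>0$ such that the other links have load below $1-2\eta$ on the ramp up to $\sigma_1+\eta$. Stop the solution when $\rho_l=\rho_l^\circ$, or another load reaches $1-\eta$, or $\eps t=\sigma_1+\eta$. Until then every $cp_j$ is $o(\eps)$, so $\frac{d}{dt}\log x_m\ge-o(\eps)$. For $t\ge\tb$ the ratio in \eqref{eq:u} is thus at most $1+o(1)$, and $\dot u_m\le\eps(a_m+o(1))$.

With \eqref{eq:M} on $[0,\tb]$ and Lemma~\ref{lem:grow}, this proves uniform convergence to the ramp up to the stopping time. Since $\rho_l$ increases strictly along the ramp, only the first stopping rule can apply for large $c$, and $\eps t^+\to\sigma_1$. The last claim follows from \eqref{eq:x}, because $\xi'$ is positive.
\end{proof}

For a link with coupling strength above $1$, define the \emph{back-off map} $J_l$. It leaves $\xi_m$ unchanged if $m\notin l$. For $m\in l$,
\begin{equation}\label{eq:J}
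J_l(\xi)_m=\begin{cases}\xi_m\exp(-\beta_mL_l\xi_m),&k=0,\\[2pt] 0,&k>0,\end{cases}
\qquad\text{where, for $k=0$,}\quad L_l=\frac{g_l\theta_l^2}{2}\Bigl(1-\frac1{K_l}\Bigr)^2 .
\end{equation}

\begin{lemma}\label{lem:burst}
Let $\xi\in F_l$ be positive, with no other link saturated and $K_l(\xi)>1$. Suppose that, on $[-\tb,0]$, $x\to\xi$ uniformly and $\rho_l\le\rho_l^\circ$, with equality at time $0$. Then for each constant $T>1/g_l(\xi)+3\tb$, we have $x\to J_l(\xi)$ uniformly on $[T-\tb,T]$.
\end{lemma}

\begin{proof}
By \eqref{eq:M}, the other links have $cp_j=o(\eps)$ on $[-\tb,T]$. In particular, the rates of sets that avoid $l$ change by $o(1)$. Write $g=g_l(\xi)$, $\theta=\theta_l$ and $z(t)=(\rho_l(t)-1)/\eps$. Put
\[
t_0=1/g,\qquad t_1=t_0+\theta/K_l(\xi),\qquad t_2=t_0+\theta .
\]
Suppose that $t'\ge0$ and $z\le z_0-\delta$ on $[-\tb,t']$ for some fixed $\delta>0$, as is true for $t'=0$. Then the loss terms in \eqref{eq:x} are $o(\eps)$ up to time $t'+\theta$. So $x\to\xi$ and $\dot z\to g$ uniformly on $[0,t'+\theta]$. Finitely many repetitions allow any $t'<t_0$. Therefore
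\begin{equation}\label{eq:rise}
x(t)\to\xi,\qquad z(t)\to z_0+g(t-t_0)=z_1+g(t-t_1)
\end{equation}
uniformly on compact subsets of $[0,t_2)$.

\smallskip\noindent\emph{Case $k>0$.} Take a closed interval $I\subset(t_1,t_2)$ of positive length. By \eqref{eq:rise} and Lemma~\ref{lem:P}(b), $cp_l\to\infty$ uniformly on $I$. For $m\in l$, the minimum of $x_m$ over $I+\tau_m$ tends to $0$. Otherwise \eqref{eq:x} would give $\dot x_m\to-\infty$ uniformly there, along a subsequence. Now \eqref{eq:M} proves the claim.

\smallskip\noindent\emph{Case $k=0$.} We have $\dot x_m\le O(\eps)$ while $x_m\ge\xi_m/2$. Hence
\begin{equation}\label{eq:cap}
x_m(t)\le\max\{\xi_m/2,\,x_m(s)\}+O(\eps),\qquad0\le s\le t\le T.
\end{equation}
So $z$ is bounded above, $cp_l$ is bounded, and the rates are bounded away from zero on $[-\tb,T]$.

Fix $t\in(t_2,T]$ and a set $m\in l$ with $\tau_m=\theta$. Take a closed interval $I\subset(t_2,\min\{t,t_2+\theta\})$ of positive length. By \eqref{eq:rise} and Lemma~\ref{lem:P}(b), $cp_l/\eps\to\infty$ uniformly on $I-\theta$. So $\dot x_m/\eps\to-\infty$ uniformly on $I$. With \eqref{eq:cap}, this gives $z(t)\to-\infty$.

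Thus $cp_l(t)$ is bounded, tends to $g(t-t_1)$ on $(t_1,t_2)$, and tends to $0$ outside $[t_1,t_2]$. For every $m\in l$,
\[
\frac{d}{dt}\log x_m(t)=O(\eps)-\beta_mx_m(t-\tau_m)\,cp_l(t-\tau_m).
\]
By \eqref{eq:rise} and dominated convergence, $\log(x_m/\xi_m)$ tends to $-\beta_m\xi_mg(t_2-t_1)^2/2=-\beta_mL_l\xi_m$, uniformly on $[T-\tb,T]$.
\end{proof}

All loads at $J_l(\xi)$ are less than $1$. So Lemmas~\ref{lem:ramp} and~\ref{lem:burst} can be applied in turn, as long as each ramp ends at a single link with coupling strength above $1$.

\section{Synchronisation}\label{sec:sync}
All results in this section concern \eqref{eq:x} under assumption \eqref{eq:B}.

\subsection{Below the critical coupling strength}
\begin{theorem}\label{th:global}
Consider any network, with any round-trip times, and suppose that $\kappa<1$. For every $\eta>0$ there are $c_0$ and $S$ such that, for $c\ge c_0$, every solution satisfies
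\begin{equation}\label{eq:main}
|x(t)-x^*|\le\eta,\qquad cp_l(t)\le\eps^{1-\kappa_l-\eta}\quad\text{for all links }l,
\end{equation}
for all sufficiently large $t$. If the initial data are feasible, \eqref{eq:main} holds for all $t\ge S/\eps$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reg}, it is enough to prove \eqref{eq:main} for regular solutions and $t\ge S/\eps$. If no $c_0$ and $S$ work, there is a sequence of regular solutions and times $t$, with $c\to\infty$ and $\eps t\to\infty$, at which \eqref{eq:main} fails.

Lemma~\ref{lem:over} applies to every sequence of times $t'$ with $\eps t'\to\infty$. It therefore gives the second inequality in \eqref{eq:main} for large $c$. Since $\kappa<1$, it also shows that every $cp_l\to0$ uniformly on $[t/4,\infty)$. In the same way, Lemma~\ref{lem:starve}(b) shows that the rates are bounded away from zero on $[t/2,\infty)$, uniformly for large $c$. Lemma~\ref{lem:V} on $[t/2,t]$ gives $x(t)\to x^*$, a contradiction.
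\end{proof}

\noindent\emph{Discussion:} The theorem does not say that the solution converges to an equilibrium for fixed $c$. Section~\ref{sec:three} shows that the equilibrium can be unstable throughout the range $0<\kappa<1$. Whatever oscillation results, only a vanishing fraction of the flows suffer a loss in any round trip. In the limit, the oscillation costs neither utilisation nor fairness.

\subsection{Above the critical coupling strength}
For $\xi$ in the interior of $X$, let $x^\xi$ be the solution with constant initial data $\xi$. These data are feasible for large $c$. Call $x^*$ \emph{macroscopically stable} if
\[
\limsup_{c\to\infty}\ \sup_{t\ge0}|x^\xi(t)-x^*|\to0\qquad\text{as }\xi\to x^*\text{ in the interior of }X .
\]

\begin{theorem}\label{th:local}
Consider any network, and let $K^*$ be the largest value of $K_l(x^*)$ over the links saturated at $x^*$.

(a) If $K^*<1$, then $x^*$ is macroscopically stable. Moreover, for interior $\xi$ close to $x^*$, we have $\limsup_{t\to\infty}|x^\xi(t)-x^*|\to0$ as $c\to\infty$.

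(b) If $K^*>1$ and the network is non-degenerate, then $x^*$ is not macroscopically stable.
\end{theorem}

\begin{proof}
(a) For each link $l$ saturated at $x^*$, choose $\bar g_l>g_l(x^*)$ with $b_l\theta_l\bar g_l<1$. Let $v>0$ be small, let $V(\xi)<v$, and let $t_e\le\infty$ be the first time at which $V(x^\xi)=v$. Up to $t_e$, the other links have loads bounded away from $1$, so their $cp_j$ are $o(\eps)$. Each saturated link satisfies \eqref{eq:O1} with $\bar g=\bar g_l$ for $0<s\le t_e$.

Given a finite $t\le t_e$, let $t'$ maximise $\rho_l$ on $[0,t]$. If $t'=0$, then $cp_l(t)=o(\eps)$. Otherwise $\dot\rho_l(t')\ge0$. Since $\rho_l$ is constant at negative times, the argument for \eqref{eq:O2} applies at $t'$. So every $cp_l\to0$ uniformly up to $t_e$.

If $t_e$ were finite along a sequence $c\to\infty$, Lemma~\ref{lem:V} would give $v\le V(\xi)$. Hence $t_e=\infty$ for large $c$. As $v$ is arbitrarily small, $x^*$ is macroscopically stable. The second part of Lemma~\ref{lem:V} gives the remaining claim.

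(b) Let $l$ be saturated at $x^*$, with $K_l(x^*)>1$. Move slightly from $x^*$ towards a point of $F_l$ at which only $l$ is saturated. This gives positive points $\xi'\in F_l$, arbitrarily close to $x^*$, at which only $l$ is saturated and $K_l(\xi')>1$. Take $\xi$ slightly before $\xi'$ on its ramp. By Lemmas~\ref{lem:ramp} and~\ref{lem:burst}, $x^\xi$ reaches $J_l(\xi')+o(1)$. As $\xi'\to x^*$, the point $J_l(\xi')$ tends to $J_l(x^*)\ne x^*$.
\end{proof}

For Reno and Illinois we can follow the back-offs indefinitely. Let $k=0$, and suppose that $K_l>1$ at every link that can be saturated. The \emph{sawtooth} $\chi^\xi$ starts at $\xi$, moves with velocity $a=(a_m)$, and jumps by $J_l$ whenever it saturates link $l$.

\begin{theorem}\label{th:saw}
Let $k=0$. Consider any non-degenerate network in which $K_l>1$ at every link that can be saturated. For Lebesgue almost every $\xi\in X$, the sawtooth is defined for all $\sigma\ge0$, never saturates two links at once, and
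\[
x^\xi(\sigma/\eps)\to\chi^\xi(\sigma)\qquad\text{as }c\to\infty,
\]
uniformly on compact sets that contain no jump time. There are $\Delta,\bar\sigma>0$, independent of $\xi$, such that in every interval of length $\bar\sigma$ each route has a link whose load along $\chi^\xi$ jumps from $1$ to at most $1-\Delta$.
\end{theorem}

\begin{proof}
On $F_l$, some $m\in l$ has rate at least $\nu$. So a jump lowers $\rho_l$ by at least $A_{lm}\nu(1-e^{-\beta_mL_l\nu})$. Let $\Delta$ be the least of these numbers. Two jumps at link $l$ are at least $\Delta/g_l$ apart, so jumps cannot accumulate. A rate that is never reduced leaves $X$ within time $H/a_m$, which provides $\bar\sigma$. If no two links are ever saturated together, the convergence follows from Lemmas~\ref{lem:ramp} and~\ref{lem:burst} by induction.

It remains to exclude such ties. For links that can be saturated, the hyperplanes $\Pi_l=\{x\in\mathbb R^M:\rho_l(x)=1\}$ are distinct, by non-degeneracy. So ties form a null subset of each $\Pi_l$. Let $\pi_j$ be the projection onto $\Pi_j$ along $a$. The passage from a jump at $l$ to a jump at $j$ is a restriction of the analytic map $\pi_j\circ J_l:\Pi_l\to\Pi_j$. We show that its Jacobian is not identically zero.

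The derivative $DJ_l$ at a point $y$ is diagonal, with entries
\begin{equation}\label{eq:e}
e_m=(1-\beta_mL_ly_m)\,e^{-\beta_mL_ly_m}\quad(m\in l),\qquad e_m=1\quad(m\notin l).
\end{equation}
A tangent vector $v$ in the kernel satisfies $\rho_l(v)=0$ and $DJ_l\,v=\lambda a$ for some $\lambda$. If $l$ carries only one set $m$, then $v_m=0$, so $\lambda=0$ and $v=0$. If it carries several, move $y$ within $\Pi_l$ so that one of their coordinates tends to $+\infty$ and the others to $-\infty$. Eventually all $e_m\ne0$, and $\sum_mA_{lm}a_m/e_m\to-\infty$. Then $0=\rho_l(v)=\lambda\sum_mA_{lm}a_m/e_m$ again forces $v=0$.

Each such map is therefore a local diffeomorphism outside a null set, so preimages of null sets are null. The same is true of the first projection $\pi_l:\mathbb R^M\to\Pi_l$. A union over the countably many finite sequences of links completes the proof.
\end{proof}

\noindent\emph{Discussion:} Suppose that the routers of a non-degenerate Reno or Illinois network size their buffers to a common value $K$ of \eqref{eq:K}. Let $c\to\infty$ first, and then let the rescaled time $\sigma$ grow. For $K<1$, every interior initial allocation leads to $x^*$. For $K>1$, almost none does. The transition is thus at $K=1$, whatever the topology and the delays.

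\subsection{A common core router}
Suppose now that every set crosses a core link, labelled $0$. There may be any number of edge links. We define a peak allocation $\hat x$ and a cycle length $\hat\sigma>0$ by $\rho_0(\hat x)=1$ together with
\begin{equation}\label{eq:peak}
\begin{aligned}
\hat x_m\bigl(1-e^{-\beta_mL_0\hat x_m}\bigr)&=a_m\hat\sigma&&\text{if }k=0\text{ and }K_0>1,\\
\hat x_m^{1-k}&=(1-k)a_m\hat\sigma&&\text{if }k>0.
\end{aligned}
\end{equation}
Each left-hand side increases strictly from $0$ to $\infty$, so there is a unique positive solution. It satisfies $R_{\hat\sigma}(J_0\hat x)=\hat x$. The next theorem holds for all time at each large $c$.

\begin{theorem}\label{th:core}
Suppose that $K_0(\hat x)>1$ and that $\rho_j(\hat x)<1$ for every link $j\ne0$. There are a constant $T$ and an open ball of initial data for \eqref{eq:x}, both independent of $c$, with the following property. For every $\eta>0$ and all large $c$, each solution starting in the ball has times $t_1<t_2<\cdots$ tending to infinity such that, for all $n$,
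\[
|\eps(t_{n+1}-t_n)-\hat\sigma|\le\eta,\qquad\bigl|x(t)-R_{\eps(t-t_n)}(J_0\hat x)\bigr|\le\eta\quad\text{on }[t_n+T,\,t_{n+1}].
\]
There is also a periodic solution with these properties, of period $t_{n+1}-t_n$.
\end{theorem}

\begin{proof}
Use the inner product $\langle v,v'\rangle=\sum_mA_{0m}v_mv'_m/a_m$ and its norm. Let $E$ be the closed ball of radius $r$ about $\hat x$ in the hyperplane $\Pi_0=\{\rho_0=1\}$. Take $r$ so small that, on $E$, all coordinates are positive, $K_0>1$, and the other loads are less than $1$.

For $\xi\in E$, let $\Phi(\xi)$ be the point at which the ramp from $J_0(\xi)$ meets $\Pi_0$. If $k>0$, then $\Phi\equiv\hat x$. If $k=0$, then $\Phi$ is $J_0$ followed by projection along $a$. This projection is orthogonal, because $\langle a,v\rangle=\rho_0(v)$. The entries \eqref{eq:e} have modulus less than $1$ on $E$. In both cases there is $\lambda<1$ such that
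\[
\|\Phi(\xi)-\hat x\|\le\lambda\|\xi-\hat x\|,\qquad\xi\in E.
\]
Rates increase along a ramp, so no other link is saturated on the way to $\Phi(\xi)$.

Let $Q$ consist of the initial data $\varphi$ such that $\|\varphi(0)-\hat x\|\le r$, each $\varphi_m$ is Lipschitz with constant $2a_mH^k\eps$, and $\rho_0(\varphi(t))\le\rho_0^\circ$ with equality at $t=0$. For large $c$, the set $Q$ is non-empty, convex and compact, and its elements are feasible. Fix $T>\max_E(1/g_0)+3\tb$. For $\varphi\in Q$, let $t^+$ be the first time after $T$ at which $\rho_0=\rho_0^\circ$.

Any sequence of such data, with $c\to\infty$, has a subsequence that converges to a constant $\xi\in E$. Along it, Lemmas~\ref{lem:burst} and~\ref{lem:ramp} show that $t^+$ is finite and $x(t^+)\to\Phi(\xi)$. Hence, uniformly on $Q$,
\begin{equation}\label{eq:contract}
\|x(t^+)-\hat x\|\le\lambda\|\varphi(0)-\hat x\|+o(1).
\end{equation}
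By the last claim of Lemma~\ref{lem:ramp}, the solution segment ending at $t^+$ satisfies the Lipschitz condition, and $\dot\rho_0(t^+)>0$. So, for large $c$, the return map sends $Q$ continuously into itself. Schauder's theorem gives a fixed point, and hence a periodic solution.

Iterating \eqref{eq:contract} shows that the successive returns of any solution from $Q$ are eventually within $o(1)$ of $\hat x$, where the $o(1)$ is uniform on $Q$. Let the $t_n$ be these later return times. Lemmas~\ref{lem:burst} and~\ref{lem:ramp}, applied at $\hat x$, give the length and shape of the cycles.

Finally, take a small ball about the constant function $R_{\hat\sigma/2}(J_0\hat x)$, whose value is interior to $X$. Choose it so that ramps from its values meet $\Pi_0$ within $r/2$ of $\hat x$. By Lemma~\ref{lem:ramp}, for large $c$ every solution from this ball enters $Q$.
\end{proof}

\begin{corollary}\label{cor}
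Suppose that every set crosses the core and that no other link can be saturated.

(a) If $\kappa<1$, all solutions approach $x^*$ as in Theorem~\ref{th:global}, and the long-run average load of the core tends to $1$ as $c\to\infty$.

(b) If $\kappa>1$, Theorem~\ref{th:core} applies. Along its solutions the upper and lower long-run average loads tend to $1-g_0\hat\sigma/2$ if $k=0$, and to $(1-k)/(2-k)$ if $k>0$. For $k=0$, the deficit $g_0\hat\sigma/2$ is asymptotic to a positive constant times $(\kappa-1)^2$ as $b_0$ decreases to its critical value.

(c) Suppose that $k>0$, that the sets share $\alpha$ and $\beta$, and that their round-trip times are not all equal. Then, for an open interval of values of $b_0$, the allocation $x^*$ is macroscopically stable and coexists with the cycle of Theorem~\ref{th:core}.
\end{corollary}

\begin{proof}
Here $X=\{x\ge0:\rho_0(x)\le1\}$, and the other loads are less than $1$ on $X$. Also $x^*\in F_0$, with $x_m^*\propto(a_m/\beta_m)^{1/(2-k)}$. Part (a) follows from Theorem~\ref{th:global}.

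For $k>0$, the function $g_0$ is strictly concave. Its maximiser on $F_0$ is the point at which $a_mx_m^{k-1}$ is independent of $m$, namely $\hat x$. Thus $\kappa=K_0(\hat x)$ for every $k$, and Theorem~\ref{th:core} applies when $\kappa>1$.

Over a limiting cycle the load is $1-g_0(\hat\sigma-\sigma)$ if $k=0$, and $(\sigma/\hat\sigma)^{1/(1-k)}$ if $k>0$. Averaging gives the values in (b). For $k=0$ and $L_0\to0$, \eqref{eq:peak} gives $a_m\hat\sigma=\beta_mL_0\hat x_m^2(1+O(L_0))$. Hence $\hat x\to x^*$ and $g_0\hat\sigma\sim L_0\sum_mA_{0m}\beta_m(x_m^*)^2$. Now \eqref{eq:J} completes (b).

In (c), $x_m^*\propto\tau_m^{-1}$ and $\hat x_m\propto\tau_m^{-(2-k)/(1-k)}$. These points differ, so $g_0(x^*)<g_0(\hat x)$. Theorems~\ref{th:local}(a) and~\ref{th:core} both apply when $1/g_0(\hat x)<b_0\theta_0<1/g_0(x^*)$.
\end{proof}

\noindent\emph{Discussion:} Since $p_0=o(1)$, the limiting average load is also the limiting utilisation. The delays need not be close for the sets to lock together. Their common period is of order $1/\eps$, far longer than the few round-trip times of the small oscillations in the phase models of~\cite{HHTC,MRG}.

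For $k>0$ the transition is discontinuous and can show hysteresis, the pattern known for oscillator networks as explosive synchronisation~\cite{GG}. For Compound, throughput shares change from $\tau_m^{-1}$ to $\tau_m^{-5}$. The latter exponent agrees with the calculation of Xu, Harfoush and Rhee~\cite{XHR}, who assume that losses are synchronised.

\subsection{Compound, Reno and Illinois}\label{sec:three}
Take one set of flows on one link, with $n=C=1$ and $W=c\tau$. Then
\[
\kappa=\lim\frac{\alpha BW^{k-1}}{\log B},
\]
and $\kappa=1$ gives \eqref{eq:Bcrit}. For $k=0$ and $\kappa>1$, we have $L_0=\frac\alpha2(1-1/\kappa)^2$, and the utilisation is $\frac12(1+e^{-\beta L_0})$.

To compare this with local stability, let $w_e$, $\rho_e$ and $p_e$ be the equilibrium window, load and loss probability. The linearisation is
\[
\dot v(t)=-\frac{\alpha w_e^{k-1}}{\tau}\bigl((2-k)(1-p_e)\,v(t)+\mathcal E\,v(t-\tau)\bigr),\qquad\mathcal E=\frac{\rho_eP_B'(\rho_e)}{P_B(\rho_e)} .
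\]
If $\kappa<\infty$, then $\rho_e\to1$ from below and $p_e=O(W^{k-2})$, so $\rho_e^B\le(B+1)p_e\to0$. Hence $0\le B-\mathcal E\le1/(1-\rho_e)=o(B)$. Local stability is therefore lost at $\alpha BW^{k-1}\sim\pi/2$, just as for the loss law $\rho^B$~\cite{GJR1}. In particular, for large $c$ the equilibrium is unstable whenever $0<\kappa<1$, although Theorem~\ref{th:global} applies. Table~\ref{tab:crit} lists both thresholds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\hline
TCP & Hopf threshold & Critical buffer & Utilisation on the cycle, $\kappa>1$\\
\hline\hline
\emph{Compound} & $4\pi W^{1/4}$ & $2W^{1/4}\log W$ & $1/5$\\
\emph{Reno} & $\frac{\pi}{2}W$ & $W\log W$ & $\frac12\bigl(1+e^{-\frac14(1-1/\kappa)^2}\bigr)$\\
\emph{Illinois} & $\frac{\pi}{20}W$ & $\frac1{10}W\log W$ & $\frac12\bigl(1+e^{-\frac58(1-1/\kappa)^2}\bigr)$\\
\hline
\end{tabular}
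\caption{Buffer sizes in packets, and limiting utilisation, for one set of flows on one link as $W\to\infty$. For $\kappa<1$ and $B/\log W\to\infty$, the limiting utilisation is $1$.}\label{tab:crit}
\end{table}

\section{Contributions}\label{sec:end}
We located the onset of large-scale synchronisation in the non-linear TCP fluid model with M/M/1/$B$ losses, at high capacity and under assumption \eqref{eq:B}. The coupling strength \eqref{eq:K} of a router depends only on its own buffer, capacity and traffic. Keeping it below $1$ everywhere makes every solution asymptotically optimal, on any topology and with any delays. On a non-degenerate network, exceeding $1$ at a single bottleneck of the optimum makes that optimum macroscopically unstable. For design, this supports the preference for small buffers in~\cite{MRG}, and shows that full utilisation does not require a stable equilibrium.

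The results are asymptotic. We give no explicit value of $c_0$, and the logarithmic gap between the two thresholds opens only at large windows. They also concern the fluid equation, which permits repeated window reductions within one round trip. The complete collapse found for Compound relies on this feature, and an implementation may behave more mildly.

We have not treated the critical value itself, or proved that the periodic solution is unique at finite $c$. Above the threshold, the long-run behaviour remains open outside the settings of Theorems~\ref{th:saw} and~\ref{th:core}. This includes Compound on general networks, and general networks whose bottlenecks lie on both sides of the threshold.

\end{document}
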